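\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[theorem]{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\Cq}{\mathcal{C}_{qc}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{On quasi-concave copulas: Mass distributions, stability of Markov kernels and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{D25} proved that bivariate Archimax copulas have convex level curves and that their discrete component lives on convex and on non-decreasing curves. We show that the first property alone forces the second: the discrete component of every bivariate copula with convex upper level sets (a quasi-concave copula) is concentrated on countably many graphs of convex non-increasing and of non-decreasing functions.\\
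Convexity of the level sets also controls the conditional distributions. For quasi-concave copulas $A,B$ of any dimension $d$ we prove $D_1(A,B)\le 8(d-1)\,d_\infty(A,B)^{1/3}$, where $D_1$ compares the Markov kernels given one coordinate, and we show that the exponent $1/3$ is optimal. In dimension two, uniform convergence of quasi-concave copulas implies weak conditional convergence if the limit $C$ puts no mass on $\{C=M\}$. This assumption cannot be dropped.\\
Finally, we determine, up to logarithmic factors, the minimax rate for estimating a bivariate quasi-concave copula in the metric $D_1$. It is $n^{-1/3}$ for known margins, but only $n^{-1/4}$ for unknown continuous margins. No smoothness or absolute continuity is assumed.
\end{abstract}

\noindent{\small\textit{2020 MSC}: 62H05, 60E05, 62G05, 26B25, 28A75}

\section{Introduction}

Conditional distributions, or Markov kernels, determine where a copula puts its mass, and they underlie measures of directed dependence such as $\zeta_1$ \citep{T11} and $\xi$ \citep{Ch21}. For general copulas they are very irregular. Their point masses may fill the graph of an arbitrary measure-preserving map, and copulas which are uniformly close may have entirely different kernels. In particular $\xi$ is not continuous under uniform convergence, with serious consequences for inference \citep{BD24,AF25}.

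The classical families behave much better. A bivariate Archimax copula \citep{CFG00} has the form
\[
C(x,y)=\psi\left((\varphi(x)+\varphi(y))\,A\left(\frac{\varphi(x)}{\varphi(x)+\varphi(y)}\right)\right),
\]
with a convex generator $\psi$, its pseudo-inverse $\varphi$ and a Pickands dependence function $A$. Extending results for Extreme Value copulas \citep{MS11,TSF16}, \citet{D25} showed that the level curves of $C$ are convex, and that the discrete component of $C$ is carried by level curves and by an explicit family of non-decreasing curves. Moreover, uniform convergence implies convergence of the kernels in the metric $D_1$ within the Archimedean and the Extreme Value family \citep{KFT21a}, the associative family \citep{KFT21b} and the Archimax family \citep{DT26}. The same is true for stochastically monotone copulas \citep{SS21}. These results rest either on a representation by univariate functions or on monotonicity of the kernel in the conditioning variable.

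The present paper shows that one geometric property is enough. A copula is \emph{quasi-concave} if all sets $\{C\ge t\}$ are convex \citep{AP07}. This class contains the Archimax copulas of every dimension, the associative copulas and the bivariate copulas which are stochastically increasing in both directions. It also contains every sufficiently $C^2$-small perturbation of the independence copula supported in a fixed compact subset of $(0,1)^2$, so no formula for the kernel is available.

Concerning mass distributions, we prove that the discrete component of a bivariate quasi-concave copula is concentrated on countably many graphs of convex non-increasing and of non-decreasing functions (Theorem~\ref{thm:mass}). In contrast to the Archimax case, the convex curves cannot always be chosen as level curves.

Turning to convergence, we establish
\[
D_1(A,B)\le 8(d-1)\,d_\infty(A,B)^{1/3}
\]
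for all quasi-concave $d$-dimensional copulas, with optimal exponent (Theorem~\ref{thm:stab}). This contains the above $D_1$-convergence results for Archimedean, Extreme Value, associative and Archimax copulas and makes them uniform and quantitative. In dimension two we also obtain weak conditional convergence, provided that the limit $C$ does not charge $\{C=M\}$ (Theorem~\ref{thm:wcc}).

Finally, we ask how well the kernel of a bivariate quasi-concave copula can be learned from $n$ observations. Up to logarithmic factors, the minimax rate in $D_1$ is $n^{-1/3}$ for known margins and $n^{-1/4}$ for unknown continuous margins (Theorem~\ref{thm:minimax}). Not knowing the margins therefore changes the exponent. The second rate is attained, up to logarithms, by the empirical checkerboard copula of \citet{JGT21} with resolution $\lfloor\sqrt n\rfloor$. We have not optimized constants or powers of logarithms.

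Several ideas come from other areas. Theorems~\ref{thm:mass} and~\ref{thm:wcc} are counterparts of facts about convex functions, due to \citet{Z79} and found in \citet[Section 24]{R70}, respectively. The proof of Theorem~\ref{thm:stab} is in the spirit of compensated compactness and kinetic formulations \citep{LPT94}. The use of three monotone directions in Section~\ref{sec:est} is modeled on the slicing of functions of bounded deformation \citep{ACD97}.

The paper proceeds as follows. Section~\ref{sec:not} fixes notation and collects elementary inequalities. Section~\ref{sec:level} studies level sets and Section~\ref{sec:mass} the discrete component. Section~\ref{sec:conv} compares uniform convergence with convergence of kernels. Section~\ref{sec:est} proves a regularity estimate for the kernel and derives the minimax rates. Two calculations are given in the Appendix.

\section{Notation and preliminaries}\label{sec:not}
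\subsection{General notation}

We write $\I=[0,1]$, $\lambda_d$ for the Lebesgue measure, $\lambda=\lambda_1$, $\Gamma(f)$ for the graph of $f$ and $d_\infty$ for the uniform distance. As usual, $M(x,y)=\min\{x,y\}$, $\Pi(x,y)=xy$ and $C^\top(x,y)=C(y,x)$. Rectangles have sides parallel to the axes. The letter $c$ denotes positive constants which may change from line to line and are absolute unless stated otherwise.

A bivariate copula $C$ has a doubly stochastic measure $\mu_C$ and a Markov kernel $K_C$, related by $\mu_C(G)=\int_\I K_C(x,G_x)\dd x$, where $G_x=\{y:(x,y)\in G\}$. We have $K_C(x,[0,y])=\partial_1C(x,y)$ almost everywhere. Following \citet{TSF16} and \citet{D25} we decompose
\[
\mu_C=\mu_C^{abs}+\mu_C^{dis}+\mu_C^{sing}.
\]
Here $\mu_C^{abs}$ is the absolutely continuous part of $\mu_C$, the \emph{discrete component} $\mu_C^{dis}$ is the restriction of $\mu_C$ to $\{(x,y):K_C(x,\{y\})>0\}$, and $\mu_C^{sing}$ is the remainder. A set whose projection onto one of the axes is $\lambda$-null is $\mu_C$-null.

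For $d$-dimensional copulas, the distance between the kernels given the first coordinate is
\[
D_1(A,B)=\int_{\I^d}|\partial_1A-\partial_1B|\dd\lambda_d,
\]
see \citet{T11} and \citet{FT15}. For $d=2$ we have $\zeta_1(C)=3D_1(C,\Pi)$ and $\xi(C)=6\int(\partial_1C)^2\dd\lambda_2-2$. Bivariate copulas $C_n$ converge \emph{weakly conditionally} to $C$ if $K_{C_n}(x,\cdot)\to K_C(x,\cdot)$ weakly for almost every $x$.

Partial derivatives of a Lipschitz function on $(0,1)^2$ are evaluated only at points of total differentiability. Suprema, infima and limits of derivatives are taken over such points. On open sets they agree with the essential suprema and infima.

\subsection{Quasi-concave copulas}

Let $\Cq^d$ be the family of quasi-concave $d$-dimensional copulas, and $\Cq=\Cq^2$. It is closed, hence compact, with respect to $d_\infty$.

For an Archimax copula $C=\psi\circ\ell(\varphi,\dots,\varphi)$ with convex generator and stable tail dependence function $\ell$, and for $t>0$, the set $\{C\ge t\}=\{\ell(\varphi(x_1),\dots,\varphi(x_d))\le\varphi(t)\}$ is convex. Associative copulas are uniform limits of Archimedean ones \citep{KMP01} and thus belong to $\Cq$. A bivariate copula which is concave in each variable is concave along lines of negative slope and monotone along all other lines, so it belongs to $\Cq$ as well.

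Let $\mathcal F$ be the family of quasi-concave, $2$-increasing functions $F\colon\I^2\to\I$ which are $1$-Lipschitz in each variable and fulfill $F(0,\cdot)=F(\cdot,0)=0$. It contains all bivariate sections of elements of $\Cq^d$. For $F\in\mathcal F$ we write
\[
p=\partial_1F,\qquad q=\partial_2F,\qquad m_1(x,y)=F(x,1)-F(x,y),\qquad m_2(x,y)=F(1,y)-F(x,y).
\]
Then $p$ is non-decreasing in $y$ and $q$ is non-decreasing in $x$. The function $m_1$ is non-decreasing in $x$ and non-increasing in $y$, and the reverse holds for $m_2$. At a point $z$ of differentiability, quasi-concavity gives
\begin{equation}\label{eq:foc}
F(z')\ge F(z)\quad\Longrightarrow\quad\nabla F(z)\cdot(z'-z)\ge0 .
\end{equation}

\begin{Lemma}\label{lem:basic}
Let $F\in\mathcal F$. Then the following assertions hold:
\begin{itemize}
\item[$(i)$] $m_1p\le q$ and $m_2q\le p$ on $(0,1)^2$.
\item[$(ii)$] Suppose that $bq\le p\le aq$ on an open rectangle $Q$, where $0<b\le a$. If $Q_1,Q_2\subseteq Q$ are open rectangles with $Q_1\le Q_2$ coordinatewise, then $\sup_{Q_1}q\le\frac ab\inf_{Q_2}q$.
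\end{itemize}
\end{Lemma}
\begin{proof}
For $z=(x,y)$ the point $z'=(x-m_1(z),1)$ lies in $\I^2$, and $F(z')\ge F(x,1)-m_1(z)=F(z)$. Hence \eqref{eq:foc} yields $m_1p\le(1-y)q$. The second inequality is symmetric. For almost every pair $(x,y)\in Q_1$, $(x',y')\in Q_2$ we have
\[
q(x,y)\le q(x',y)\le b^{-1}p(x',y)\le b^{-1}p(x',y')\le ab^{-1}q(x',y'),
\]
which proves $(ii)$.
\end{proof}

The following family will show that several of our results are sharp.

\begin{Lemma}\label{lem:test}
Let $m,j\in C^2(\I)$ fulfill
\[
m(0)=0,\quad 0\le m'\le\tfrac14,\quad m|m''|\le\tfrac1{16},\qquad j(0)=1,\quad j(1)=0,\quad-3\le j'\le0,\quad j''\ge1 .
\]
Then $C_{m,j}(x,y):=\min\{y,\,x-m(x)j(y)\}$ belongs to $\Cq$, and $K_{C_{m,j}}(x,[0,y])=1-m'(x)j(y)$ for $y>x$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

We shall use $j_0(y)=(1-y)^2$ and, for $N\in\mathbb N$,
\begin{equation}\label{eq:mN}
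m^{(N)}(x)=\frac1{16N}\left(x+\frac{\sin(2\pi N^2x)}{2\pi N^2}\right).
\end{equation}
For $m=m^{(N)}$ we have $0\le m'\le\frac1{8N}$ and $\|m\|_\infty\|m''\|_\infty=\frac{\pi}{128}<\frac1{32}$.

\section{Level sets of quasi-concave copulas}\label{sec:level}

Throughout this section $C\in\Cq$. The functions
\[
g^-(x)=\max\{y:C(x,y)=y\},\qquad g^+(x)=\min\{y:C(x,y)=x\}
\]
are non-decreasing, and
\[
\Omega:=\{C<M\}=\{m_1>0,\,m_2>0\}=\{(x,y):0<x<1,\ g^-(x)<y<g^+(x)\}.
\]
For $0<t\le x\le1$ let $f(x,t)=f^t(x)=\min\{y:C(x,y)\ge t\}$. The level curve $f^t$ is convex and non-increasing, and $f^t(1)=t$. For $t\in[0,1)$ the function $f^{t+}=\lim_{s\downarrow t}f^s$ is convex and non-increasing on $(t,1]$. In order to use the level as a coordinate we set
\[
\Phi(x,y)=(x,C(x,y)),\qquad\Delta=\{(x,t):0<x<1,\ g^-(x)<t<x\},\qquad\Omega_+=\Phi^{-1}(\Delta).
\]
Since $g^-(x)<t$ means $C(x,t)<t$, the sets $\Delta$ and $\Omega_+\subseteq\Omega$ are open.

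\begin{Lemma}\label{lem:chart}
The following assertions hold:
\begin{itemize}
\item[$(i)$] On $\Omega_+$ both $p$ and $q$ are locally bounded away from $0$. The map $\Phi\colon\Omega_+\to\Delta$ is a locally bi-Lipschitz bijection with inverse $(x,t)\mapsto(x,f(x,t))$.
\item[$(ii)$] The set $\Omega\setminus\Omega_+$ is covered by countably many graphs $\Gamma(f^{t+})$ and an open set on which $C$ is locally constant.
\item[$(iii)$] Outside $\Omega$ the measure $\mu_C$ is concentrated on $\Gamma(g^-)\cup\Gamma(g^+)$.
\end{itemize}
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:basic}$(i)$, every point of $\Omega$ lies in an open rectangle $Q$ on which $\delta q\le p\le q/\delta$ for some $\delta\in(0,1)$.

$(i)$ Let $z=(x,y)\in\Omega_+$ and $t=C(z)$. Suppose that $q$ vanishes at all points of $Q$ strictly southwest of $z$. Then so does $p$, and hence $C(x-\varepsilon,y)=C(x,y)$ for some $\varepsilon>0$. Since $C$ is $2$-increasing, $C(x-\varepsilon,y')=C(x,y')$ for all $y'\le y$, so $f^t(x-\varepsilon)=f^t(x)$. Being convex and non-increasing, $f^t$ is then constant on $[x-\varepsilon,1]$. This gives $f^t(x)=t$, contradicting $C(x,t)<t$. Thus $q(z')>0$ for some $z'\in Q$ strictly southwest of $z$, and Lemma~\ref{lem:basic}$(ii)$ yields $q\ge\delta^2q(z')$ near $z$. The remaining claims follow, since the vertical sections of $\Omega_+$ are intervals.

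$(ii)$ Let $(x,y)\in\Omega\setminus\Omega_+$. Then $t:=C(x,y)=g^-(x)<y\le f^{t+}(x)$, and $C=t$ on the segment $\{x\}\times[t,f^{t+}(x)]$. Each inner point of this segment lies in $\Omega$. Near such a point $C$ is non-decreasing in both directions $(\pm\delta,1)$, and comparison with the segment shows $C=t$ in a neighborhood. Only countably many level sets can have interior points.

$(iii)$ The rectangles $[0,x]\times(g^+(x),1]$ and $(x,1]\times[0,g^-(x))$ are $\mu_C$-null. Those with rational $x$ cover $\{y>g^+(x)\}\cup\{y<g^-(x)\}$ up to countably many vertical lines.
\end{proof}

For $z=(x,y)\in\Omega_+$ with $t=C(z)$, let $-a(z)$ and $-b(z)$ be the left-hand and the right-hand derivative of $f^t$ at $x$, so that $a\ge b>0$. Since $f$ is continuous on $\Delta$ and convex in $x$, for every $\eta>0$ we have \citep[Theorem 24.5]{R70}
\begin{equation}\label{eq:usc}
b(z)-\eta\le b(z')\le a(z')\le a(z)+\eta\qquad\text{for all $z'$ near $z$.}
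\end{equation}
At points of differentiability $a=b=p/q$. Let $q^+(z)$ and $q^-(z)$ be the limits of $\sup_Qq$ and $\inf_Qq$ as the open rectangle $Q$ shrinks to $z$. We call $z\in\Omega_+$ a \emph{corner} if $a(z)>b(z)$, and a \emph{fold} if $a(z)=b(z)$ and $q^-(z)<q^+(z)$.

\begin{Lemma}\label{lem:smooth}
If $z=(x,y)\in\Omega_+$ is not a corner, then $C(x,\cdot)$ has left-hand derivative $q^-(z)$ and right-hand derivative $q^+(z)$ at $y$. Moreover, for almost every $x$, each $(x,y)\in\Omega_+$ with $K_C(x,\{y\})>0$ is a corner or a fold.
\end{Lemma}
\begin{proof}
Write $a=a(z)=b(z)$ and let $0<\eta<a$. By \eqref{eq:usc} and Lemma~\ref{lem:basic}$(ii)$, we have $q(z')\ge\frac{a-\eta}{a+\eta}\,q^+(z)$ for all $z'$ close to $z$ and strictly northeast of it. Hence $q\to q^+(z)$ within the open northeast quadrant. Likewise $q\to q^-(z)$ within the open southwest quadrant. Integrating along vertical segments and using continuity of $C$ gives the first claim.

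If in addition $q^-(z)=q^+(z)$, then $p$ has the limit $aq^+(z)$ at $z$. For almost every $x$ we have $K_C(x,[0,y'])=p(x,y')$ for almost every $y'$. For such $x$ it follows that $K_C(x,\{y\})=0$.
\end{proof}

\section{Mass distributions and discrete components of quasi-concave copulas}\label{sec:mass}

It remains to locate the folds and the corners. We treat them in two lemmas.

\begin{Lemma}\label{lem:fold}
Let $C\in\Cq$. Up to a $\mu_C$-null set, the folds of $C$ are covered by countably many graphs of convex non-increasing functions.
\end{Lemma}
\begin{proof}
At a fold $(x,f(x,t))$ the function $f(x,\cdot)$ has left-hand derivative $1/q^-$ and right-hand derivative $1/q^+$ at $t$. Choose rationals with $1/q^+<\ell_1<\ell_2<1/q^-$. Choose a compact rectangle $I\times J\subseteq\Delta$ with rational vertices, containing $(x,t)$ in its interior, such that $t$ maximizes $s\mapsto f(x,s)-\ell_is$ on $J$ for $i=1,2$. There are only countably many choices of $(\ell_1,\ell_2,I,J)$, so we fix one and consider the folds belonging to it.

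The functions
\[
G_i(x)=\max_{s\in J}\,(f(x,s)-\ell_is),\qquad i=1,2,
\]
are convex, non-increasing and Lipschitz on $I$. Put
\[
T=\frac{G_1-G_2}{\ell_2-\ell_1},\qquad G=\frac{G_1+G_2}2,\qquad Y=G+\frac{\ell_1+\ell_2}2\,T .
\]
Each of our folds has level $t=T(x)$ and equals $(x,Y(x))$. Furthermore $G_i\ge f^t-\ell_it$, with equality at $x$. So, apart from countably many $x$, both derivatives $G_i'(x)$ exist and equal $(f^t)'(x)$. By inner regularity it therefore suffices to cover, up to a null set of abscissas, the graph of $Y$ over a compact set $E\subseteq\operatorname{int}I$ on which $G_1'$ and $G_2'$ exist and coincide.

Let $\nu=G_1''+G_2''$, a non-negative measure, and call the bounded components of $\mathbb R\setminus E$ gaps. Since $T'=0$ on $E$, we have $|T'|\le\nu(O)/(\ell_2-\ell_1)$ almost everywhere on each gap $O$. Set $\eta=(\ell_2-\ell_1)/(\ell_1+\ell_2)$. For every density point $x$ of $E$ there is $\varrho(x)>0$ such that each gap $O\subseteq[x-\varrho(x),x+\varrho(x)]$ fulfills $\lambda(O)\le\eta\operatorname{dist}(x,O)$. Split the density points into countably many sets $E'$ with $\operatorname{diam}E'\le\inf_{E'}\varrho$.

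Let $x_1,x_2\in E'$, and let $S$ be the integral of $|x_2-s|$ with respect to $\nu(\mathrm ds)$ over the open interval between them. Summing over the gaps in this interval yields
\[
|T(x_2)-T(x_1)|\le\sum_O\frac{\lambda(O)\nu(O)}{\ell_2-\ell_1}\le\frac S{\ell_1+\ell_2}.
\]
On the other hand, $G(x_2)-G(x_1)-G'(x_1)(x_2-x_1)=S/2$. Consequently
\[
Y(x_2)\ge Y(x_1)+G'(x_1)(x_2-x_1)\qquad\text{for all }x_1,x_2\in E'.
\]
Thus $Y$ coincides on $E'$ with a supremum of affine functions having bounded non-positive slopes. This supremum is convex and non-increasing.
\end{proof}

\begin{Lemma}\label{lem:corner}
Let $C\in\Cq$. Up to a $\mu_C$-null set, the corners of $C$ are covered by countably many graphs of non-decreasing functions.
\end{Lemma}
\begin{proof}
Fix rationals $0<r_1<r_2$ and a compact rectangle $I\times J\subseteq\Delta$ with rational vertices. The equations
\[
r_i\gamma_1(s)+\gamma_2(s)=\min_{x\in I}\,(r_ix+f(x,s)),\qquad i=1,2,
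\]
define a Lipschitz curve $\gamma=(\gamma_1,\gamma_2)$ on $J$. A corner $(x,f(x,s))$ with $(x,s)\in\operatorname{int}(I\times J)$ and $b<r_1<r_2<a$ attains both minima, so it equals $\gamma(s)$. Let $E$ be the Borel set of levels $s$ of such corners, and write $a_s=a(\gamma(s))$, $b_s=b(\gamma(s))$. Countably many sets $\gamma(E)$ cover all corners.

Almost every $t\in E$ is a density point of $E$ at which $\gamma$ is differentiable and $a_s,b_s$ are approximately continuous. Fix such a $t$ and write $(x,y)=\gamma(t)$, $v=\gamma'(t)$, $a=a_t$, $b=b_t$. We claim that $v_1,v_2\ge0$.

For $s\in E$ near $t$, convexity and \eqref{eq:usc} show that, near $x$, the slopes of $f^s$ lie in $[-a-\eta,-a_s]$ to the left of $\gamma_1(s)$ and in $[-b_s,-b+\eta]$ to the right. With $\alpha=av_1+v_2$ and $\beta=bv_1+v_2$ it follows that
\[
f(x+h,t+s)=y+\max\{\alpha s-ah,\ \beta s-bh\}+o(|h|+|s|),
\]
at first for $s$ in a set of density one at $0$, and then for all $s$ because $f$ is Lipschitz. Since $f(x',s)-s$ is non-decreasing in $s$, we have $\alpha,\beta\ge1$. Inverting the expansion gives
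\[
C(x+h,y+k)=t+H(h,k)+o(|h|+|k|),\qquad H(h,k)=\min\Big\{\frac{ah+k}\alpha,\frac{bh+k}\beta\Big\}.
\]
As a limit of rescalings of $C$, the function $H$ is $2$-increasing. If $v_1v_2<0$, the $H$-volume of the rectangle with opposite vertices $0$ and $v$ would be
\[
H(v_1,0)+H(0,v_2)-H(v)\le\frac{av_1}\alpha+\frac{v_2}\beta-1=\frac{(a-b)v_1v_2}{\alpha\beta}<0 .
\]
Hence $v_1v_2\ge0$, and together with $\beta\ge1$ this proves the claim.

The Lipschitz function $\gamma_i$ maps null sets, as well as the set $\{\gamma_i'=0\}$, to null sets. Up to a $\mu_C$-null set we may therefore restrict $\gamma$ to those $t\in E$ with $\gamma_1'(t),\gamma_2'(t)>0$. For each such $t$ there is $k\in\mathbb N$ with $(\gamma_i(s)-\gamma_i(t))(s-t)>0$ whenever $0<|s-t|<1/k$. So these $t$ split into countably many sets on which $\gamma_1$ and $\gamma_2$ are strictly increasing. The image of each of them lies on the graph of a non-decreasing function.
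\end{proof}

Combining the two lemmas gives the main result of this section.

\begin{theorem}\label{thm:mass}
For every $C\in\Cq$ there is a set $\mathcal G$, consisting of countably many graphs of convex non-increasing functions and countably many graphs of non-decreasing functions, such that
\[
\mu_C^{dis}=\mu_C(\,\cdot\,\cap\mathcal G).
\]
\end{theorem}
\begin{proof}
Let $\mathcal G$ consist of the graphs in Lemma~\ref{lem:chart}$(ii)$,$(iii)$ and Lemmas~\ref{lem:fold} and~\ref{lem:corner}. By Lemma~\ref{lem:smooth}, $\mu_C^{dis}$ is concentrated on $\mathcal G$. The sections $\mathcal G_x$ are countable, so all the mass of $\mathcal G$ belongs to $\mu_C^{dis}$.
\end{proof}

In general the decomposition of $\mu_C$ depends on the conditioning variable. If $Y$ is formed from every second binary digit of a uniform $X$, the copula of $(X,Y)$ is discrete, whereas its transpose has no discrete component. This cannot happen in $\Cq$.

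\begin{Cor}
For $C\in\Cq$, the map $(x,y)\mapsto(y,x)$ sends $\mu_C^{abs},\mu_C^{dis},\mu_C^{sing}$ to $\mu_{C^\top}^{abs},\mu_{C^\top}^{dis},\mu_{C^\top}^{sing}$, respectively.
\end{Cor}
\begin{proof}
All but countably many horizontal sections of $\mathcal G$ are countable, so the image of $\mu_C^{dis}$ is dominated by $\mu_{C^\top}^{dis}$. Exchanging $C$ and $C^\top$ gives equality. The claim for $\mu_C^{abs}$ is clear, and the one for $\mu_C^{sing}$ follows by subtraction.
\end{proof}

For Archimax copulas the convex graphs are level curves \citep{D25}. The next example shows that Theorem~\ref{thm:mass} cannot be strengthened in this way.

\begin{Ex}\label{ex:cantor}
Let $E\subseteq[0.45,0.55]$ be compact and nowhere dense with $\lambda(E)>0$. Let $e\colon\I\to[0,0.01]$ be smooth with zero set $E$, and put $g(x)=\frac14+\int_{1/2}^xe(s)\dd s$. Let $\chi\ge0$ be smooth, supported in $[0.2,0.8]^2$ and equal to $1$ on $[0.3,0.7]^2$. For small $\varepsilon>0$,
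\[
C(x,y)=xy+\varepsilon\chi(x,y)\sqrt{(xy-g(x))^2+e(x)^4}
\]
belongs to $\Cq$, see Appendix~\ref{app:cantor}. For $x\in E$ the function $\partial_1C(x,\cdot)$ jumps by $2\varepsilon y$ at $y=g(x)/x$. Hence $\{(x,g(x)/x):x\in E\}$ has positive $\mu_C^{dis}$-mass. On this set $C=g(x)$ is strictly increasing, while $g(x)/x$ is strictly decreasing. So every level set and every non-decreasing graph meets it in at most one point.
\end{Ex}

\section{Uniform convergence and convergence of Markov kernels}\label{sec:conv}
\subsection{A sharp inequality between $D_1$ and $d_\infty$}

The next lemma rests on a simple observation: the integral of a directional derivative of $F-G$ along a segment is at most $2d_\infty(F,G)$. Monotonicity of $q$ and quasi-concavity each supply a family of suitable segments.

\begin{Lemma}\label{lem:stab}
Let $F,G\in\mathcal F$ and $\varepsilon=d_\infty(F,G)$. Then
\[
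\int_{\I^2}|\partial_1F-\partial_1G|\dd\lambda_2\le\int_\I\Big|\frac{\mathrm d}{\mathrm dx}\big(F(x,1)-G(x,1)\big)\Big|\dd x+8\varepsilon^{1/3}.
\]
\end{Lemma}
\begin{proof}
We may assume $0<\varepsilon\le8^{-3}$. Quantities belonging to $G$ carry a bar. Put $u=F-G$, $u_1=p-\bar p$ and $u_2=q-\bar q$. For $\delta\in(0,1)$ let
\[
U=\{\min\{m_1,\bar m_1,m_2,\bar m_2\}>\delta\}.
\]
The horizontal sections of $U$ are intervals. By Lemma~\ref{lem:basic}$(i)$, on $U$ each of the two gradients either vanishes or has positive entries with ratio in $[\delta,1/\delta]$.

\emph{Step 1: Horizontal lines.} Since $q$ and $\bar q$ are non-decreasing in $x$, for $\beta\in(0,1)$ and almost every $y$ the function $x\mapsto\one_{\{q>\beta\}}-\one_{\{\bar q>\beta\}}$ is, up to its sign, the indicator of an interval. Hence $\int_Uu_1(\one_{\{q>\beta\}}-\one_{\{\bar q>\beta\}})\dd\lambda_2\le2\varepsilon$. Integrating with respect to $\mathrm d\beta/(2\sqrt\beta)$ yields
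\begin{equation}\label{eq:step1}
\int_Uu_1(\sqrt q-\sqrt{\bar q})\dd\lambda_2\le2\varepsilon .
\end{equation}

\emph{Step 2: Lines of negative slope.} Fix $s>0$. Along the line $y=y_0-sx$, both $F$ and $G$ are first non-decreasing and then non-increasing. Choose a maximizer of each. The derivatives $p-sq$ and $\bar p-s\bar q$ can have strictly opposite signs only between these two points, and there $u$ is monotone. Integrating over $x$ and then over $y_0\in[0,1+s]$ gives
\begin{equation}\label{eq:kin}
\int_{\{(p-sq)(\bar p-s\bar q)<0\}}|u_1-su_2|\dd\lambda_2\le2\varepsilon(1+s).
\end{equation}
At points of $U$ where neither gradient vanishes, put $k=\sqrt{p/q}$, $\bar k=\sqrt{\bar p/\bar q}$ and
\[
\mathcal E=\int_{\bar k^2}^{k^2}(u_1-su_2)\frac{\mathrm ds}{2s^{3/2}}=(kq+\bar k\bar q)\frac{(k-\bar k)^2}{k\bar k}.
\]
Set $\mathcal E=0$ elsewhere. The signs in \eqref{eq:kin} are opposite for all $s$ strictly between $k^2$ and $\bar k^2$. Integrating \eqref{eq:kin} over $[\delta,1/\delta]$ with respect to $\mathrm ds/(2s^{3/2})$ therefore yields
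\begin{equation}\label{eq:step2}
\int_U\mathcal E\dd\lambda_2\le4\varepsilon(\delta^{-1/2}-\delta^{1/2}).
\end{equation}

\emph{Step 3: A pointwise inequality.} We show that on $U$
\begin{equation}\label{eq:step3}
\tfrac14\sqrt\delta\,u_1^2\le u_1(\sqrt q-\sqrt{\bar q})+\mathcal E .
\end{equation}
If $\nabla G=0$, this follows from $p\sqrt q\ge\sqrt\delta\,p^2$, and the case $\nabla F=0$ is symmetric. Otherwise let $X=\sqrt p-\sqrt{\bar p}$ and $Z=\sqrt{\bar q}\,(\bar k-k)$. Then $\sqrt q-\sqrt{\bar q}=(X+Z)/k$ and $Z^2/k\le\mathcal E$, so
\[
X(\sqrt q-\sqrt{\bar q})\ge\frac{X^2-Z^2}{2k}\ge\frac{\sqrt\delta}2X^2-\frac{\mathcal E}2 .
\]
Multiplying by $\sqrt p+\sqrt{\bar p}\le2$ gives \eqref{eq:step3}. Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, we obtain
\[
\int_Uu_1^2\dd\lambda_2\le\frac\varepsilon\delta\,(16+8\sqrt\delta-16\delta)\le\frac{17\varepsilon}\delta .
\]

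\emph{Step 4: The complement of $U$.} Fix $y$. The set $\{x:\min\{m_1,\bar m_1\}\le\delta\}$ is an interval $[0,x_0]$, and $m_1+\bar m_1\le2\delta+2\varepsilon$ at $x_0$. We have $u(x,y)=u(x,1)-m_1+\bar m_1$, with $m_1,\bar m_1$ non-decreasing in $x$. Hence the integral of $|u_1|$ over $[0,x_0]$ is at most $\int_\I|\frac{\mathrm d}{\mathrm dx}u(x,1)|\dd x+2\delta+2\varepsilon$. Similarly $\{x:\min\{m_2,\bar m_2\}\le\delta\}=[x_1,1]$, and
\[
\int_{x_1}^1|u_1|\dd x\le\int_{x_1}^1(p+\bar p)\dd x=(m_2+\bar m_2)(x_1,y)\le2\delta+2\varepsilon .
\]
By the Cauchy--Schwarz inequality, the assertion thus holds with $\sqrt{17\varepsilon/\delta}+4\delta+4\varepsilon$ in place of $8\varepsilon^{1/3}$. For $\delta=\frac23\varepsilon^{1/3}$ this is less than $8\varepsilon^{1/3}$.
\end{proof}

\begin{theorem}\label{thm:stab}
Let $d\ge2$. All $A,B\in\Cq^d$ fulfill
\[
D_1(A,B)\le8(d-1)\,d_\infty(A,B)^{1/3}.
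\]
The exponent is optimal: there are $c_d>0$ and $A_N,B_N\in\Cq^d$ with $d_\infty(A_N,B_N)\le N^{-3}$ and $D_1(A_N,B_N)\ge c_d/N$ for all large $N$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:stab} to the sections of $A$ and $B$ in the variables $(x_1,x_d)$ and integrate over the other variables. This bounds $D_1(A,B)$ by $8d_\infty(A,B)^{1/3}$ plus the $D_1$-distance of the margins obtained by setting $x_d=1$. These margins are quasi-concave, and they coincide if $d=2$. The inequality follows by induction.

For $d=2$ let $A_N=C_{m^{(N)},j_0}$ and $B_N=C_{m,j_0}$ with $m(x)=x/(16N)$. Then $d_\infty(A_N,B_N)\le(32\pi N^3)^{-1}$, while on $\{y>x\}$
\[
|\partial_1A_N-\partial_1B_N|=\frac{|\cos(2\pi N^2x)|\,(1-y)^2}{16N}.
\]
This gives $D_1(A_N,B_N)\ge c/N$. For $d>2$ replace $y$ by $\min\{x_2,\dots,x_d\}$. The resulting copulas are quasi-concave, and the integrand merely acquires the weight $(d-1)(1-y)^{d-2}$.
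\end{proof}

\begin{Cor}
On $\Cq^d$ uniform convergence implies convergence in $D_1$, and $(\Cq^d,D_1)$ is compact. For $A,B\in\Cq$,
\[
|\zeta_1(A)-\zeta_1(B)|\le24\,d_\infty(A,B)^{1/3},\qquad|\xi(A)-\xi(B)|\le96\,d_\infty(A,B)^{1/3}.
\]
\end{Cor}
\begin{proof}
The space $(\Cq^d,d_\infty)$ is compact, and $\zeta_1$ and $\xi$ are Lipschitz with respect to $D_1$, with constants $3$ and $12$.
\end{proof}

\subsection{Weak conditional convergence}

\begin{theorem}\label{thm:wcc}
Let $C_n\in\Cq$ converge uniformly to $C$. Then $\nabla C_n(z)\to\nabla C(z)$ at every $z\in\Omega=\{C<M\}$ at which $C$ and all $C_n$ are differentiable. If $\mu_C(\{C=M\})=0$, then $C_n$ converges weakly conditionally to $C$.
\end{theorem}
\begin{proof}
Write $(p_n,q_n)=\nabla C_n$. Assume first that $\nabla C(z)\ne0$. Then $r=p(z)/q(z)\in(0,\infty)$ by Lemma~\ref{lem:basic}$(i)$. Suppose that $n_k\to\infty$, $z_k\to z$ and $\nabla C_{n_k}(z_k)/|\nabla C_{n_k}(z_k)|\to\nu$. By \eqref{eq:foc}, $\nu\cdot(z'-z)\ge0$ whenever $C(z')>C(z)$, so $\nu$ is a positive multiple of $\nabla C(z)$. Hence, for every $\kappa>1$, there is an open rectangle around $z$ on which $\kappa^{-1}rq_n\le p_n\le\kappa rq_n$ for all large $n$.

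For small $h$ let $Q^\pm=z\pm(h,2h)^2$. Lemma~\ref{lem:basic}$(ii)$ yields
\[
\kappa^{-2}h^{-2}\int_{Q^-}q_n\dd\lambda_2\le q_n(z)\le\kappa^2h^{-2}\int_{Q^+}q_n\dd\lambda_2 .
\]
As $n\to\infty$, the two averages converge to those of $q$, by uniform convergence. These tend to $q(z)$ as $h\downarrow0$, by differentiability. Letting $\kappa\downarrow1$ gives $q_n(z)\to q(z)$ and $p_n(z)\to p(z)$.

If $\nabla C(z)=0$, use that $\delta q_n\le p_n\le q_n/\delta$ near $z$, for some $\delta>0$ and all large $n$. The upper estimate then holds with $\kappa=1/\delta$ and gives $\nabla C_n(z)\to0$.

Consequently, for almost every $x$ we have $K_{C_n}(x,[0,y])\to K_C(x,[0,y])$ for almost every $y\in(g^-(x),g^+(x))$. If $\mu_C(\Omega)=1$, this interval has full $K_C(x,\cdot)$-mass for almost every $x$, and weak convergence follows.
\end{proof}

The assumption holds if $C<M$ on $(0,1)^2$ and, by Lemma~\ref{lem:chart}$(iii)$, if $C$ has no discrete component. It is not needed for sequences of Extreme Value copulas \citep{KFT21a}; for Archimax sequences see \citet{DT26}. In $\Cq$ it cannot be dropped.

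\begin{Ex}
Let $\beta\colon\mathbb R\to\I$ be continuously differentiable, equal to $1$ on $\I$ and supported in $[-1,2]$, with $|\beta'|\le2$. For an interval $[x_0,x_0+h]\subseteq\I$ define $m$ by $m(0)=0$ and $m'(x)=\frac1{10}\beta((x-x_0)/h)$. Then $m\le0.3h$ and $m|m''|\le0.06$. So $C_{m,j_0}\in\Cq$ and $d_\infty(C_{m,j_0},M)\le0.3h$. For $x\in[x_0,x_0+h]$ and $y>x$ the kernel assigns mass $1-(1-y)^2/10$ to $[0,y]$. Running through all dyadic intervals gives a sequence which converges uniformly to $M$, although for almost every $x$ its kernels do not converge weakly to $\delta_x$.
\end{Ex}

\section{Regularity and estimation of Markov kernels}\label{sec:est}
\subsection{Regularity in the conditioning variable}

Let $C\in\Cq$. We work in the coordinates $(x,t)$ of Lemma~\ref{lem:chart}. On $\Delta$ put
\[
P(x,t)=K_C(x,[0,f(x,t)]),\qquad r=-\partial_xf .
\]
Extend $P$ by $0$ for $t\le g^-(x)$ and by $1$ for the remaining $t\ge x$. Then $P$ is non-decreasing in $t$. Almost everywhere on $\Delta$ we have $r=(p/q)\circ\Phi^{-1}$ and $P=r/\partial_tf$, and therefore
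\begin{equation}\label{eq:rbounds}
0<P\le r\le\frac1{x-t}.
\end{equation}
We call a function $w$ on $\Delta$ \emph{non-increasing in direction} $e_0$ if, for every positive multiple $e$ of $e_0$, we have $w(z+e)\le w(z)$ for almost every $z\in\Delta\cap(\Delta-e)$. Convexity and $2$-increasingness provide two such directions. The key observation is that they entail a third.

\begin{Lemma}\label{lem:three}
Let $\theta>0$. The functions
\[
\rho=\log r,\qquad V=\theta/P,\qquad Z=\rho-V
\]
are non-increasing in the directions $(1,0)$, $(0,1)$ and $(1,-\theta)$, respectively. If $w$ is one of them truncated to $[-K,K]$, and $e=(e_1,e_2)$ is a positive multiple of its direction, then
\begin{equation}\label{eq:tele}
\int_{\Delta\cap(\Delta-e)}|w(z)-w(z+e)|\dd\lambda_2(z)\le2K(|e_1|+|e_2|).
\end{equation}
\end{Lemma}
\begin{proof}
Since $g^-$ is non-decreasing, $\Delta$ meets every line in one of the three directions in an interval. It thus suffices to determine the signs of distributional derivatives. We know that $\partial_x\rho\le0$ and $\partial_t(1/P)\le0$. If $f$ is smooth, then $1/P=\partial_tf/r$ gives
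\begin{equation}\label{eq:mixed}
\partial_x(1/P)+\partial_t\rho=\frac{\partial_tf\;\partial_x^2f}{r^2}\ge0 .
\end{equation}
In general we mollify $f$ locally. This preserves convexity in $x$, monotonicity in $t$, the local Lipschitz bound and the local positive lower bound for $r$. By dominated convergence the left-hand side of \eqref{eq:mixed} is a non-negative distribution. Hence
\[
(\partial_x-\theta\partial_t)Z=\partial_x\rho-\theta\big(\partial_x(1/P)+\partial_t\rho\big)+\theta^2\partial_t(1/P)\le0 .
\]
In \eqref{eq:tele} the absolute value may be omitted, and on each line parallel to $e$ the integral telescopes to at most $2K|e|$. The width of $\I^2$ orthogonal to $e$ is $(|e_1|+|e_2|)/|e|$.
\end{proof}

\begin{Lemma}\label{lem:doubling}
Let $0<\beta\le\frac18$ and $L=\log(1/\beta)$. Define
\[
\kappa_h(x,t)=\Big(1-\frac{P(x,t)}{P(x-h,t)}\Big)_+
\]
if $(x,t)\in\Delta$, $x-t>h$ and $P(x,t)\ge\beta$, and $\kappa_h=0$ otherwise. Then $\omega(h):=\int\kappa_h\dd\lambda_2\le chL^3$ for all $h\ge\beta$.
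\end{Lemma}
\begin{proof}
Consider $z_0=(x,t)$ with $x-t>4h$ and $\kappa_h(z_0)>0$. Choose $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta/2<P(z_0)\le\theta$, so that $1\le V(z_0)<2$. At most $2L$ values of $\theta$ occur. The points
\[
z_i=(x-ih,\,t),\qquad z_i'=(x-ih,\,t+\theta h),\qquad i=1,2,
\]
lie in $\Delta$. For almost every $z_0$, Lemma~\ref{lem:three} yields
\begin{align*}
V(z_0)-V(z_1)&\le V(z_0)-V(z_1')=\rho(z_0)-\rho(z_1')+Z(z_1')-Z(z_0),\\
V(z_1)-V(z_2')&\ge\rho(z_1)-\rho(z_2')\ge\rho(z_0)-\rho(z_2').
\end{align*}
With $\tilde V=\min\{V,2\}$ we also have $V(z_0)-V(z_2')\le(V(z_0)-V(z_2))_++\tilde V(z_2)-\tilde V(z_2')$. Subtract the second displayed line from the first, add the last inequality and divide by $V(z_0)\ge1$. This gives
\begin{equation}\label{eq:doubling}
2\kappa_h(z_0)\le\kappa_{2h}(z_0)+[\tilde V(z_2)-\tilde V(z_2')]+[\rho(z_2')-\rho(z_1')]+[Z(z_1')-Z(z_0)],
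\end{equation}
where all three brackets are non-negative.

Since $\kappa_h(z_0)>0$, we have $P(z_1')\ge P(z_1)>P(z_0)\ge\beta$. By \eqref{eq:rbounds} and $r(z_2')\ge r(z_1')$, the values of $r$ at $z_0,z_1',z_2'$ lie in $[\beta,1/h]$. Hence the brackets do not change if $\rho$ and $Z$ are truncated to $[-L-2,L+2]$.

Now integrate \eqref{eq:doubling}, apply \eqref{eq:tele} for each $\theta$, and note that the strip $0<x-t\le4h$ has area at most $4h$. We obtain $2\omega(h)\le\omega(2h)+chL^2$, that is,
\[
\frac{\omega(h)}h\le\frac{\omega(2h)}{2h}+cL^2 .
\]
As $\omega(h)=0$ for $h\ge1$, at most $2L$ iterations prove the claim.
\end{proof}

\begin{theorem}\label{thm:reg}
Let $C\in\Cq$, $0<h\le\frac12$ and $\delta>0$. On $[0,1-h]\times\I$ put $\mathcal D_h(x,y)=K_C(x+h,[0,y])-K_C(x,[0,y])$. Then
\begin{align}
\int_{\{x-C(x,y)\ge\delta\}}|\mathcal D_h|\dd\lambda_2&\le c\,\frac h\delta\log^3\frac1h,\label{eq:local}\\
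\int|\mathcal D_h|\dd\lambda_2&\le c\sqrt h\,\log^{3/2}\frac1h .\label{eq:global}
\end{align}
\end{theorem}
\begin{proof}
For \eqref{eq:local} we may assume $h\le\delta\le1$. The horizontal sections of $\{m_1\ge\delta\}$ are intervals, and the integral of $\mathcal D_h(\cdot,y)$ over an interval is at most $h$. So it suffices to bound the negative part of $\mathcal D_h$.

Write $z=(x,y)$ and $z^+=(x+h,y)$. Points with $p(z)\le h$ contribute at most $h$. Points with $m_2(z^+)\le h$ fulfill $m_2(z)\le2h$ and contribute at most $2h$, because $\partial_1m_2=-p$. For almost all remaining $z$, Lemma~\ref{lem:basic}$(i)$ gives
\[
p(z^+)\ge hq(z^+)\ge hq(z)\ge h\delta p(z)\ge h^3=:\beta ,
\]
and $z,z^+\in\Omega_+$ by Lemma~\ref{lem:chart}$(ii)$. With $t=C(z)$ we have $t\le C(z^+)\le t+h$. Therefore $P(x+h,t)\le p(z^+)\le P(x+h,t+h)$, and
\[
(p(z)-p(z^+))_+\le p(z)\Big(\kappa_h(x+h,t)+\one_{\{P(x+h,t)<\beta\le P(x+h,t+h)\}}\Big).
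\]
We use $p\le q/\delta$ and substitute $\mathrm dt=q\dd y$. For fixed $x$ the indicator is supported on an interval of length at most $h$. The integral is thus at most $(\omega(h)+h)/\delta$, and Lemma~\ref{lem:doubling} proves \eqref{eq:local}.

On $\{m_1<\delta\}$ we use $|\mathcal D_h|\le(1-p(z))+(1-p(z^+))$ and $1-p=\partial_1m_1$. This set contributes at most $2\delta+h$. Choosing $\delta=\sqrt h\log^{3/2}(1/h)$ yields \eqref{eq:global}.
\end{proof}

\subsection{Minimax rates for known and unknown margins}

Suppose that we observe $n$ independent vectors with distribution function $C(F_1,F_2)$, where $C\in\Cq$ and $F_1,F_2$ are continuous. Let
\[
\mathcal R_n^{*}=\inf_{\hat C}\ \sup_{C,F_1,F_2}\mathbb E\,D_1(\hat C,C),
\]
the infimum being taken over all copula-valued estimators. Let $\mathcal R_n$ be the same quantity for known margins, which we may take to be uniform. Throughout, $n$ is sufficiently large.

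For uniform margins let $\mathbb P_n$ be the empirical measure. The relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{BBL05} provide an absolute constant $c_0$ such that, with $\sigma=c_0\sqrt{\log n/n}$ and with probability at least $1-1/n$,
\begin{equation}\label{eq:vc}
|\mathbb P_n(R)-\mu_C(R)|\le\sigma\sqrt{\mu_C(R)}+\sigma^2\qquad\text{for all rectangles }R .
\end{equation}
Since $D_1\le1$, it suffices to prove upper bounds on this event.

\begin{Lemma}\label{lem:upknown}
For uniform margins, let $\hat C$ be a minimizer of $\sup_R\big(|\mathbb P_n(R)-\mu_B(R)|-\sigma\sqrt{\mu_B(R)}\big)$ over $B\in\Cq$, where $R$ ranges over the rectangles with rational vertices. Then $\mathbb E\,D_1(\hat C,C)\le cn^{-1/3}\log^5n$ for every $C\in\Cq$.
\end{Lemma}
\begin{proof}
The criterion is measurable in the data and continuous on the compact set $\Cq$, so a measurable minimizer $B=\hat C$ exists. On the event \eqref{eq:vc} its value is at most $\sigma^2$. Hence, for all rectangles $R$,
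\begin{equation}\label{eq:multi}
|\mu_B(R)-\mu_C(R)|\le2\sigma\sqrt{\mu_B(R)+\mu_C(R)}+2\sigma^2 .
\end{equation}
Put $\eta=\sigma^{2/3}$ and $m=2x-B-C$. Then $d_\infty(B,C)\le5\sigma\le\eta/2$. Since $|\partial_1B-\partial_1C|\le\partial_1m$, the set $\{m\le\eta\}$ contributes at most $\eta$ to $D_1(B,C)$. So does $\{x>1-\eta\}$. The rest is covered by $O(\log n)$ sets
\[
S_\delta=\{\delta<m\le2\delta,\ x\le1-\eta\},\qquad\eta\le\delta<2 .
\]
On $S_\delta$ both $x-B$ and $x-C$ are at least $\delta/4$. Let $h=\eta\delta/2$. By \eqref{eq:local}, replacing $\partial_1B$ and $\partial_1C$ by their averages over $[x,x+h]$ causes an error of at most $c\eta\log^3n$ in $L^1(S_\delta)$. By \eqref{eq:multi} with $R=(x,x+h]\times(y,1]$, the two averages differ by at most
\[
\frac{2\sigma}h\sqrt{m(x+h,y)-m(x,y)}+\frac{2\sigma^2}h .
\]
The integral of $m(x+h,y)-m(x,y)$ over a horizontal section of $S_\delta$ is at most $h(2\delta+2h)\le4h\delta$. By the Cauchy--Schwarz inequality, the last display has integral at most $4\sigma\sqrt{\delta/h}+2\sigma^2/h\le c\eta$ over $S_\delta$. Summing over $\delta$ gives $D_1(B,C)\le c\eta\log^4n$.
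\end{proof}

The \emph{empirical checkerboard copula} with resolution $N$ agrees with the bilinearly interpolated empirical copula at the points $(i/N,j/N)$ and is bilinear on each cell of this grid.

\begin{Lemma}\label{lem:upunknown}
The empirical checkerboard copula $\hat C$ with $N=\lfloor\sqrt n\rfloor$ fulfills $\mathbb E\,D_1(\hat C,C)\le cn^{-1/4}\log^3n$ for every $C\in\Cq$ and all continuous margins.
\end{Lemma}
\begin{proof}
The estimator depends only on the ranks, so we may assume uniform margins and \eqref{eq:vc}. Write $p(x,y)=K_C(x,\I\cap(-\infty,y])$ for $y\in\mathbb R$. Let $a_i$ and $b_i$ be the $\lceil ni/N\rceil$-th order statistics of the two coordinates, with $a_0=b_0=0$. Then $\hat C(i/N,j/N)=\mathbb P_n([0,a_i]\times[0,b_j])+O(1/n)$. Moreover, \eqref{eq:vc} gives
\[
|a_i-i/N|+|b_i-i/N|\le c\sigma,\qquad N(a_i-a_{i-1})=1+O(\sigma\sqrt N).
\]
For $x\in(\frac{i-1}N,\frac iN)$, another application of \eqref{eq:vc} shows that $K_{\hat C}(x,[0,j/N])$ differs from the average of $p(\cdot,b_j)$ over $[a_{i-1},a_i]$ by $O(\sigma\sqrt N)$. Let $s_0$ be a sufficiently large constant multiple of $\sigma$. By monotonicity in $y$,
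\begin{align*}
|K_{\hat C}(x,[0,y])-p(x,y)|\le c\sigma\sqrt N+cN\int\Big(&|p(x+s,y)-p(x,y)|\\
&+p(x+s,y+s_0)-p(x+s,y-s_0)\Big)\dd s,
\end{align*}
where the integral extends over $|s|\le s_0$ with $x+s\in\I$. Integrating over $\I^2$ and using \eqref{eq:global} yields
\[
D_1(\hat C,C)\le c\sigma\sqrt N+cN\sigma\big(\sqrt\sigma\log^{3/2}n+\sigma\big)\le cn^{-1/4}\log^3n .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:lower}
We have $\mathcal R_n\ge cn^{-1/3}$ and $\mathcal R_n^*\ge cn^{-1/4}$.
\end{Lemma}
\begin{proof}
We use the two-point method and Assouad's argument \citep[Chapter 2]{Ts09}. If two laws have $\chi^2$-divergence at most $1/(2n)$, their $n$-fold products have total variation distance at most $1/2$. For any estimator and any pseudo-metric loss, the sum of the two risks is then at least half the distance between the two parameters.

\emph{Known margins.} Let $N=\lceil n^{1/3}\rceil$. For $\epsilon\in\{0,1\}^N$ consider $C_\epsilon(x,y)=xy+b(x)y(1-y)$, where $b(0)=0$ and
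\[
b'(x)=\frac12-x+\epsilon_i\frac{\sin(2\pi Nx)}{2\pi N}\qquad\text{on }\Big[\frac{i-1}N,\frac iN\Big].
\]
The function $b$ is concave and non-negative, with $b(1)=0$. Thus $C_\epsilon$ is a copula with density at least $1/3$. It is concave in each variable, so $C_\epsilon\in\Cq$. Changing $\epsilon_i$ produces a $\chi^2$-divergence of at most $(8\pi^2N^3)^{-1}$, and it changes $\partial_1C_\epsilon$ on the $i$-th vertical strip by $(6\pi^2N^2)^{-1}$ in $L^1$. Averaging over $\epsilon$ and summing over the strips gives $\mathcal R_n\ge c/N$.

\emph{Unknown margins.} Let $N=\lceil n^{1/4}\rceil$, $\tau=N^{-2}$, $m=m^{(N)}$ as in \eqref{eq:mN}, $j=j_0$ and $A=C_{m,j}$. Put $F_1(x)=x+\tau x(1-x)$. We compare $\mu_A$ with the probability measure $F_1'(x)\,\mu_A(\mathrm dx,\mathrm dy)$. Their $\chi^2$-divergence is $\tau^2/3\le1/(3n)$.

We determine the copula of the second law. Let $s(y)$ solve $s-m(s)j(y)=y$, and let $\bar m(x)=\int_0^xF_1'm'\dd\lambda$. Its distribution function is
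\[
\int_0^{\min\{x,s(y)\}}F_1'\,(1-m'j(y))\dd\lambda=\min\{F_2(y),\ F_1(x)-\bar m(x)j(y)\},
\]
with margins $F_1$ and $F_2(y)=F_1(s(y))-\bar m(s(y))j(y)$. From $(1-m'(s)j)s'=1+m(s)j'$ we get $0\le s'\le\frac43$ and
\[
F_2'(y)=F_1'(s(y))+j'(y)\,(F_1'm-\bar m)(s(y)).
\]
Since $(F_1'm-\bar m)'=F_1''m=O(\tau)$, it follows that $F_2'=1+O(\tau)$ and $F_2''=O(\tau)$. The copula is therefore $B=C_{\tilde m,\tilde j}$, with $\tilde m=\bar m\circ F_1^{-1}$ and $\tilde j=j\circ F_2^{-1}$. Here $\tilde m'=m'\circ F_1^{-1}$, $\tilde m|\tilde m''|\le\frac1{32}(1+O(\tau))$ and $\|\tilde j-j\|_{C^2}=O(\tau)$. So $B\in\Cq$ for large $n$, by Lemma~\ref{lem:test}.

Restricting the integral in $D_1$ to $\{y>x\}$ and substituting $x=F_1(w)$ gives
\[
D_1(A,B)\ge\frac13\int_\I|m'(w)-m'(F_1(w))|\,(1-w)^3\dd w-O(\tau).
\]
As $N^2\tau=1$, we have
\[
|m'(w)-m'(F_1(w))|=\frac{\sin(\pi w(1-w))}{8N}\,\big|\sin\big(2\pi N^2w+\pi w(1-w)\big)\big| .
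\]
Hence $D_1(A,B)\ge c/N$, and $\mathcal R_n^*\ge c/N$ follows.
\end{proof}

The following theorem collects Lemmas~\ref{lem:upknown}, \ref{lem:upunknown} and~\ref{lem:lower}.

\begin{theorem}\label{thm:minimax}
There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $n$, the minimax risks over $\Cq$ in the metric $D_1$ fulfill the following bounds:
\begin{itemize}
\item[$(i)$] For known margins, $c_1n^{-1/3}\le\mathcal R_n\le c_2n^{-1/3}\log^5n$.
\item[$(ii)$] For unknown continuous margins, $c_1n^{-1/4}\le\mathcal R_n^*\le c_2n^{-1/4}\log^3n$. The upper bound holds for the empirical checkerboard copula with resolution $\lfloor\sqrt n\rfloor$.
\end{itemize}
\end{theorem}

The proof explains the gap. Ranks locate an observation only up to an error of order $n^{-1/2}$, and close to $M$ the kernel of a quasi-concave copula can oscillate on this scale with amplitude $n^{-1/4}$.

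\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

Put $T(x,y)=x-m(x)j(y)$. We have $0\le m(x)\le x/4$ and $0\le j\le1$, and $y\mapsto y+m(x)j(y)$ is increasing with value $1$ at $y=1$. The boundary conditions of a copula follow. For every $y$ and almost every $x$,
\[
\partial_1C_{m,j}(x,y)=(1-m'(x)j(y))\,\one_{\{y+m(x)j(y)\ge x\}}.
\]
This is non-decreasing in $y$, so $C_{m,j}$ is a copula with the stated kernel.

For $0<t\le y\le1$ the equation $T(x,y)=t$ has a unique solution $x=s_t(y)\in\I$. Denoting partial derivatives by subscripts, we have $T_1\ge\frac34$, $0\le T_2\le3m$ and $T_{12}\ge0$. Therefore
\[
T_1^3\,s_t''=-T_2^2T_{11}+2T_1T_2T_{12}-T_1^2T_{22}\ge-9m^2|m''|+\tfrac9{16}m\ge0 .
\]
Hence $\{C_{m,j}\ge t\}=\{y\ge t,\ x\ge s_t(y)\}$ is convex. \qed

\subsection{Details for Example~\ref{ex:cantor}}\label{app:cantor}

For $\kappa\in(0,1]$ put $w=xy-g(x)$, $v=e(x)^2+\kappa$, $\varrho=\sqrt{w^2+v^2}$ and $C_\kappa=\Pi+\varepsilon\chi\varrho$. All estimates below refer to $[0.2,0.8]^2$, with constants depending only on $e$ and $\chi$. Since $|g'|+|v'|=O(e)=O(\sqrt\varrho)$, we have
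\[
\nabla C_\kappa=\Big(1+\varepsilon\chi\frac w\varrho\Big)(y,x)+O(\varepsilon\sqrt\varrho),\qquad\nabla^2(\chi\varrho)=\chi\,\frac{U\otimes U}{\varrho^3}+O(1),
\]
where $U=v\nabla w-w\nabla v=v\cdot(y,x)+(O(\varrho^{3/2}),0)$. Hence $U_1U_2\ge-c\varrho^3$, and $C_\kappa$ has density at least $1-c\varepsilon$.

The tangent vector $\tau=(\partial_2C_\kappa,-\partial_1C_\kappa)$ of the level curves fulfills $U\cdot\tau=O(\varrho^{3/2})$. Consequently $\nabla^2C_\kappa(\tau,\tau)=-2xy+O(\varepsilon)$. Outside $[0.2,0.8]^2$ we have $C_\kappa=\Pi$. For small $\varepsilon$, independently of $\kappa$, the function $C_\kappa$ is thus a copula with positive partial derivatives on $(0,1)^2$ and convex level curves. Letting $\kappa\downarrow0$ gives $C\in\Cq$. \qed

\end{document}
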